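\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{A Direct Analysis of the Expected Network Failure Probability on a Random Graph Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network failure probability of a graph is the chance that the graph is unconnected after each edge has been erased independently with probability $\epsilon$. Yano and Wadayama bounded its average over all graphs with $k$ vertices and $n$ edges by analyzing an ensemble of linear codes. We prove their upper bound, for all parameters, in one paragraph that uses only a union bound and the hypergeometric distribution. Their accompanying lower bound is false as stated, and we give a short proof of a corrected version for all parameters. We also show that the original lower bound holds for every $\epsilon$ if $n\ge k\max\{\frac12\ln k,32\}$. For fixed $\delta>0$ and large $k$, it fails for some $\epsilon$ if $n\le(\frac12-\delta)k\ln k$.
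\end{abstract}

\section{Introduction}

\subsection{Background}

A network with unreliable links is useful only while its nodes can still reach one another. In the {\em all-terminal} model, the network is an undirected graph $G$ whose edges fail independently with probability $\epsilon$. The quantity of interest is the probability $P_f(G,\epsilon)$ that the remaining graph is unconnected. Provan and Ball \cite{PB} showed that computing it exactly is $\#{\cal P}$-hard, so bounds and averages are of interest.

Yano and Wadayama \cite{YW} bounded the average of $P_f(G,\epsilon)$ over all graphs with $k$ vertices and $n$ edges. They viewed the incidence matrix of $G$ as the generator matrix of a binary code and computed the average weight distribution of that code. Wadayama and Fujii \cite{WF} extended the method to minimum cuts of graphs with random positive weights. Their Theorem~2 is the closest later result that we know: formally allowing the weight zero in its formula would give the bound (\ref{eq:upper}) below. Its proof also enumerates incidence matrices.

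A more elementary tool is the union bound over bipartitions of the vertex set. It is standard in the study of the connectivity of random graphs \cite{ER}, \cite{Bol}. For a fixed graph, the resulting sum is the expected number of failed cuts, which appears in the reliability algorithms of Karger \cite{Kar}, Harris and Srinivasan \cite{HS}, and Cen et al.\ \cite{CHLP}.

\subsection{Main contributions}

Write $N=\binom k2$. Our main contribution is a short proof of the principal result of \cite{YW}, its Theorem~1. It states that, for all $k\ge2$, $1\le n\le N$ and $0<\epsilon<1$,
\begin{align}
\E[P_f(G,\epsilon)]\le{}&
\frac1{2\binom Nn}\sum_{v=1}^n\sum_{u=0}^k
\binom ku\binom{u(k-u)}v\binom{N-u(k-u)}{n-v}\epsilon^v \nonumber\\
&+\frac1{2\binom Nn}\sum_{u=0}^k\binom ku\binom{N-u(k-u)}n-1.
\label{eq:upper}
\end{align}

The proof in \cite{YW} takes a union bound over sets of edges and rests on four lemmas. The first uses the rank of the incidence matrix over $\mathbb F_2$ to count the cut-sets of a connected graph. The next two enumerate labeled incidence matrices and average the count. The fourth treats unconnected graphs separately, through the size of the kernel of the matrix.

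We take the union bound over bipartitions of the vertices instead. These do not depend on $G$, so each can be fixed before the graph is drawn, and the number of edges crossing it is hypergeometric. Unconnected graphs are covered by the case in which this number is zero. The four lemmas, the linear algebra and the case distinction all disappear. The tool itself is classical. Our observation is that, applied to the graph that remains after the failures, it gives exactly (\ref{eq:upper}).

Theorem~2 of \cite{YW} is a companion lower bound. It cannot be proved in its stated generality, because it exceeds $1$ for $k=3$, $n=1$ and $\epsilon>1/4$. Theorem~\ref{th:lower} below is a corrected bound, valid for all parameters. Theorem~\ref{th:range} shows that, as $k\to\infty$, the threshold for the original lower bound to hold for every $\epsilon$ is $n\sim\frac12k\ln k$. Neither result is used in the proof of (\ref{eq:upper}).

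\section{Preliminaries}

\subsection{Random graph ensemble}

Throughout, $k\ge2$, $1\le n\le N$ and $0<\epsilon<1$. The graph $G$ has vertex set $V=\{1,\dots,k\}$, and its edge set is a uniformly random $n$-subset of the $N$ vertex pairs. The ensemble of \cite{YW} also labels the edges. This changes no probability below, since every graph has $n!$ labelings.

Each edge of $G$ fails independently with probability $\epsilon$. Deleting the set $F$ of failed edges leaves the {\em survivor subgraph} $G'$. Thus
\[
\E[P_f(G,\epsilon)]=\Pr[G'\text{ is unconnected}],
\]
where the probability is over both $G$ and $F$. We write $\I[\cdot]$ for the indicator of an event, and $\binom ab=0$ for $b>a$.

\subsection{Cuts and cut-sets}

A {\em cut} is an unordered pair $\{S,V\setminus S\}$ of nonempty sets. For any $S\subseteq V$, the {\em cut-set} $\partial S$ consists of the edges of $G$ with exactly one end in $S$. It may be empty. The two sides of a cut have the same cut-set.

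\section{Bounds on expected network failure probability}

\subsection{Upper bound}

\begin{theorem}[Upper bound of \cite{YW}]\label{th:upper}
Inequality (\ref{eq:upper}) holds for all $k\ge2$, $1\le n\le N$ and $0<\epsilon<1$.
\end{theorem}

\begin{IEEEproof}
Fix a set $S$ of $u$ vertices. Exactly $u(k-u)$ of the $N$ vertex pairs join $S$ to $V\setminus S$, so $|\partial S|=v$ with probability
\[
h_{u,v}=\binom{u(k-u)}v\binom{N-u(k-u)}{n-v}\bigg/\binom Nn .
\]
Given this, all edges of $\partial S$ fail with probability $\epsilon^v$. The graph $G'$ is unconnected exactly when all edges across some cut fail. Each cut has two sides, so the union bound gives
\begin{equation}\label{eq:union}
\E[P_f(G,\epsilon)]\le\frac12\sum_{u=1}^{k-1}\binom ku\sum_{v=0}^nh_{u,v}\,\epsilon^v .
\end{equation}
Add the terms $u=0$ and $u=k$, which equal $\frac12$ each, and subtract $1$. With the terms $v=0$ written separately, this is (\ref{eq:upper}).
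\end{IEEEproof}

The proof also identifies the error. If $G'$ has $c$ components, then exactly $2^{c-1}-1$ cuts are crossed by no surviving edge. Hence the right-hand side of (\ref{eq:upper}) equals $\E[2^{c-1}-1]$, and only survivor subgraphs with at least three components are overcounted.

\subsection{Lower bound}

Define
\[
b_v=\frac12\sum_{u=1}^{k-1}\binom kuh_{u,v},\qquad
W=\sum_{v=1}^nb_v\,\epsilon^v(1-\epsilon)^{n-v},\qquad
s_j=\binom kj\binom{\binom{k-j}2}n\bigg/\binom Nn .
\]
By linearity of expectation, $b_v$ is the mean number of cuts crossed by exactly $v$ edges of $G$, and $W$ is the mean number of cuts with $\partial S=F\ne\emptyset$. Likewise, $s_j$ is the mean number of $j$-sets of isolated vertices of $G$. The Bonferroni inequality, applied to the events that individual vertices are isolated, gives
\begin{equation}\label{eq:bonf}
\Pr[G\text{ is unconnected}]\ge s_1-s_2 .
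\end{equation}

In this notation, Theorem~2 of \cite{YW} asserts that
\begin{equation}\label{eq:orig}
\E[P_f(G,\epsilon)]\ge W+\tfrac12s_1-s_2 .
\end{equation}
For $k=3$ and $n=1$ we have $b_1=2$, $s_1=1$ and $s_2=0$. The right-hand side is then $2\epsilon+\frac12$, so (\ref{eq:orig}) is false for $\epsilon>1/4$. The argument in \cite{YW} bounds the number of sets $S$ with $|\partial S|=v$ by $\binom nv$. However, in a graph with $r$ components, each cut-set arises from $2^r$ sets $S$.

The next theorem accounts for this multiplicity. It uses the same two causes of failure as \cite{YW}: either $G$ has an isolated vertex, or $F$ is a nonempty cut-set.

\begin{theorem}[Corrected lower bound]\label{th:lower}
Let $t=\min\{n,k-2\}$ and
\[
\kappa=\bigl(1-(1-\epsilon)^t\bigr)\max\{\epsilon,1-\epsilon\}^{\,n-t}.
\]
For all $k\ge2$, $1\le n\le N$ and $0<\epsilon<1$,
\begin{equation}\label{eq:lower}
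\E[P_f(G,\epsilon)]\ge W+s_1-s_2-2\kappa b_0 .
\end{equation}
In particular, (\ref{eq:orig}) holds whenever $4\kappa b_0\le s_1$.
\end{theorem}

\begin{IEEEproof}
Let $Z$ be the number of cuts with empty cut-set. Then $\E[Z]=b_0$, and $G$ is unconnected exactly when $Z\ge1$. Let $J$ be the indicator that $F$ is a nonempty cut-set of $G$. Since $\partial(S\triangle R)=\partial S\triangle\partial R$, every cut-set arises from as many vertex sets as the empty cut-set does, namely $2Z+2$. Therefore $W=\E[(Z+1)J]$. Now
\begin{equation}\label{eq:point}
\I[G'\text{ is unconnected}]\ge(Z+1)J+\I[Z\ge1]-2ZJ .
\end{equation}
Indeed, if $Z=0$, the right-hand side is $J$, and $J=1$ makes $G'$ unconnected. If $Z\ge1$, the right-hand side is at most $1$ and the left-hand side equals $1$.

Suppose that $G$ is unconnected. Take a spanning tree of each component and extend their union to a set $T$ of exactly $t$ edges. If $\partial R$ misses $T$, then $R$ is a union of components, so $\partial R=\emptyset$. Hence every nonempty cut-set meets $T$, and two cut-sets that agree on $T$ are equal. For $J=1$, therefore, some edge of $T$ must fail, and the other $n-t$ edges must be in states determined by $F\cap T$. This has probability at most $\kappa$, so $\E[ZJ]\le\kappa b_0$. Taking expectations in (\ref{eq:point}) and using (\ref{eq:bonf}) proves (\ref{eq:lower}).
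\end{IEEEproof}

In the counterexample $k=3$, $n=1$, we have $b_0=1$ and $\kappa=\epsilon$, so (\ref{eq:lower}) is an equality. If $n>\binom{k-1}2$, then $b_0=s_1=s_2=0$, and (\ref{eq:lower}) coincides with (\ref{eq:orig}). Otherwise $s_1>0$, and since $\kappa\le(k-2)\epsilon$, the bound (\ref{eq:lower}) is strictly stronger than (\ref{eq:orig}) for all sufficiently small $\epsilon$.

\section{Range of validity of the original lower bound}

This section examines when (\ref{eq:orig}) holds for every $\epsilon$. We first show that, for $n\ge\frac12k\ln k$, isolated vertices account for a constant fraction of $b_0$. Estimates of this kind are familiar from the connectivity threshold \cite{ER}, \cite{Bol}.

\begin{lemma}\label{lem:b0}
If $k\ge3$ and $n\ge\frac12k\ln k$, then $b_0\le8s_1$.
\end{lemma}

\begin{IEEEproof}
Put $M=\binom{k-1}2$. If $n>M$, both sides vanish, so assume $n\le M$. For $1\le u\le k/2$ we have
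\[
N-u(k-u)=M-(u-1)(k-u-1),\qquad
\frac nM\ge\frac{\ln k}{k-2},\qquad
\frac{k-u-1}{k-2}\ge1-\frac uk .
\]
The inequality $\binom{M-d}n/\binom Mn\le e^{-nd/M}$ thus gives $h_{u,0}/h_{1,0}\le k^{-(u-1)(1-u/k)}$. Since $s_1=kh_{1,0}$,
\[
\frac{\binom kuh_{u,0}}{s_1}\le\frac{k^{u(u-1)/k}}{u!}\le\frac{(2u)^{(u-1)/2}}{u!}=:\tau_u .
\]
The second inequality is trivial for $u=1$. For $u\ge2$ it holds because $k\ge2u$ and $x^{1/x}$ decreases for $x\ge4$. Direct evaluation gives $\tau_1+\dots+\tau_{10}<7$ and $\tau_{10}<1/5$. For $u\ge10$ we have $\tau_{u+1}/\tau_u\le\sqrt{2e/(u+1)}<3/4$. Hence $\sum_{u\ge1}\tau_u<8$, and the claim follows from $b_0\le\sum_{1\le u\le k/2}\binom kuh_{u,0}$.
\end{IEEEproof}

\begin{theorem}\label{th:range}
(a) If $n\ge k\max\{\frac12\ln k,32\}$, then (\ref{eq:orig}) holds for every $\epsilon\in(0,1)$.

(b) Fix $\delta\in(0,\frac12)$. For all sufficiently large $k$ and all $1\le n\le(\frac12-\delta)k\ln k$, inequality (\ref{eq:orig}) fails at $\epsilon=1/(n+1)$.
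\end{theorem}

\begin{IEEEproof}
(a) The condition $32k\le n\le N$ forces $k\ge65$. First let $\epsilon\le1/2$ and put $x=1-\epsilon$. The weighted arithmetic--geometric mean inequality gives $x^{n-t}\le x^n+t/n$, so
\[
\kappa=x^{n-t}-x^n\le t/n\le1/32 .
\]
By Lemma~\ref{lem:b0}, $4\kappa b_0\le s_1$, and Theorem~\ref{th:lower} applies.

Now let $\epsilon>1/2$. We use Maclaurin's inequality \cite{HLP}: given $N$ nonnegative numbers, the average of their products over all $n$-subsets is at most the $n$th power of their mean. Fix a cut. Give each vertex pair the value $\epsilon$ if it crosses the cut and $1-\epsilon$ otherwise. The average product is then $\Pr[\partial S=F]$. The fraction of crossing pairs is at most $k/(2k-2)\le2/3$, so the mean value is at most $\frac23\epsilon+\frac13(1-\epsilon)\le\frac23$. Summing over cuts and using $n\ge4k$, we get
\[
W\le2^{k-1}(2/3)^n\le2^{-k}.
\]
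All edges at a given vertex fail with probability at least $\epsilon^{k-1}\ge2^{1-k}$, so $W\le\frac12\E[P_f(G,\epsilon)]$. By (\ref{eq:bonf}), also $\frac12s_1-s_2\le\frac12\E[P_f(G,\epsilon)]$. Adding these two inequalities gives (\ref{eq:orig}).

(b) Fix $u=\lceil2/\delta\rceil$, put $d=u(k-u)$, and let $k\to\infty$. Uniformly in the stated range of $n$, we have $d/(N-n)=(2u+o(1))/k$. Hence
\[
h_{u,1}=\frac{nd}N\prod_{i=1}^{n-1}\Bigl(1-\frac{d-1}{N-i}\Bigr)
\ge\frac{nd}N\Bigl(1-\frac d{N-n}\Bigr)^n
\ge n\,k^{-1-(1-2\delta)u-o(1)} .
\]
At $\epsilon=1/(n+1)$ we have $n\epsilon(1-\epsilon)^{n-1}=(1+1/n)^{-n}\ge1/e$. Therefore
\[
W\ge\frac12\binom kuh_{u,1}\,\epsilon(1-\epsilon)^{n-1}\ge k^{2\delta u-1-o(1)}\ge k^{3-o(1)} .
\]
Since $s_2\le k^2$, the right-hand side of (\ref{eq:orig}) exceeds $1$ for large $k$.
\end{IEEEproof}

\section{Numerical evaluation}

We illustrate the bounds for $k=7$ and $n=12$, one of the two cases plotted in \cite{YW}. Here $s_2=0$ and
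\[
b_0=s_1=\frac{3185}{293930},\qquad b_1=\frac{57540}{293930},\qquad b_2=\frac{325710}{293930}.
\]
Take $\epsilon=10^{-3}$. There are $63$ cuts, so the terms with $v\ge3$ contribute less than $10^{-7}$. We find $W\approx0.000195$ and $\kappa\approx0.00496$, and Theorems~\ref{th:upper} and~\ref{th:lower} give
\[
0.01092\le\E[P_f(G,10^{-3})]\le0.01104 .
\]
The original lower bound (\ref{eq:orig}) is valid at this point, and its value is about $0.00561$.

\section{Conclusion}

The upper bound of Yano and Wadayama is the expected number of cuts that no surviving edge crosses. Read in this way, it follows from one union bound and one hypergeometric probability. Their lower bound needs a correction because, in an unconnected graph, several cuts share each nonempty cut-set.

We have not optimized the constant $32$ in Theorem~\ref{th:range}, and we have not classified all finite pairs $(k,n)$ for which (\ref{eq:orig}) holds for every $\epsilon$. The corrected bound (\ref{eq:lower}) can be used for all of them.

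\begin{thebibliography}{9}

\bibitem{Bol}
B.~Bollob\'as, {\em Random Graphs}, 2nd ed., Cambridge University Press, 2001.

\bibitem{CHLP}
R.~Cen, W.~He, J.~Li, and D.~Panigrahi, ``Beyond the quadratic time barrier for network unreliability,'' arXiv:2304.06552, 2023.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi, ``On random graphs I,'' {\em Publicationes Mathematicae}, vol.~6, pp.~290--297, 1959.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, {\em Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{HS}
D.~G. Harris and A.~Srinivasan, ``Improved bounds and algorithms for graph cuts and network reliability,'' arXiv:1602.08730, 2016.

\bibitem{Kar}
D.~R. Karger, ``A fully polynomial randomized approximation scheme for the all terminal network reliability problem,'' arXiv:cs/9809012, 1998.

\bibitem{PB}
J.~S. Provan and M.~O. Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' {\em SIAM Journal on Computing}, vol.~12, pp.~777--788, 1983.

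\bibitem{WF}
T.~Wadayama and Y.~Fujii, ``A coding theoretic approach for evaluating accumulate distribution on minimum cut capacity of weighted random graphs,'' arXiv:1202.0876, 2012.

\bibitem{YW}
A.~Yano and T.~Wadayama, ``Probabilistic analysis of the network reliability problem on a random graph ensemble,'' arXiv:1105.5903, 2011.

\end{thebibliography}

\end{document}
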